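# Proximal Average with Rescaling: Directional Stationarity and Local Minimizers for Nonconvex Composite Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex composite regularizers, such as the capped overlapping group lasso and the capped graph-guided fused lasso, are usually handled by splitting. The proximal average method of Zhong and Kwok (2014) reaches a critical point of a surrogate, and later methods reach points where subgradients of the separate terms cancel. Neither guarantee excludes steep descent directions of the original objective. We show that one scalar rescaling per iteration closes this gap for concave penalties of seminorms, a class containing all the examples of Zhong and Kwok. The resulting deterministic algorithm gets near an $\epsilon$-directionally stationary point of the original objective with $O(\epsilon^{-2})$ gradients and $O(\epsilon^{-3})$ proximal averages. The bounds have no explicit dependence on the dimension or the number of terms. For convex losses and capped penalties, its limit points are local minimizers on a ball of explicit radius, and a variant finds an exact local minimizer with a pseudo-polynomial number of convex solves. If any one of three structural assumptions is removed, every algorithm needs exponentially many queries.

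## Introduction

Many learning problems balance a loss $\ell$ against a regularizer $r$:

$$\min_{x\in\mathbb R^d} f(x)\equiv \ell(x)+r(x). \tag{1}$$

In structured sparse modeling, $r$ is a weighted sum $\sum_{k=1}^K w_kr_k$ of overlapping terms, one for each feature group or graph edge. To reduce bias, these terms often involve a concave penalty such as the capped-$\ell_1$ (Zhang 2010). Each term then has an easy proximal step, but their sum does not.

Building on Yu (2013), Zhong and Kwok (2014) proposed GD-PAN, which follows a gradient step by an average of the individual proximal steps. Their main theorem states that successive differences of the iterates vanish, and that the limit is a critical point of a stepsize-dependent surrogate of $f$. It gives no rate. Yu et al. (2015) proved convergence of the whole sequence for definable functions, again for the surrogate.

Smoothing methods remove the fixed surrogate (Liu, Pong, and Takeda 2019) and attain complexity $O(\epsilon^{-3})$ (Böhm and Wright 2021; Zhang et al. 2026). However, what they certify for (1) is an approximate form of

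$$0\in\nabla\ell(x)+\sum_k w_k\,\partial r_k(x), \tag{2}$$

where $\partial$ is the limiting subdifferential. For capped penalties, (2) does not imply $0\in\partial f(x)$. The splitting theory of Atenas and Solodov (2026) assumes Clarke regularity, which capped penalties lack.

A stronger target is *directional stationarity* (d-stationarity), meaning that no directional derivative of $f$ is negative. It can be reached asymptotically by enumeration or randomization (Pang, Razaviyayn, and Alvarado 2017; Feng and Yuan 2026; Greenstein and Hallak 2026). Jin, Wang, and Chen (2026) obtain $O(\epsilon^{-2})$ iterations for a piecewise smooth class. Each of their iterations solves convex problems over the nearly active pieces, and $K$ capped terms can produce exponentially many of these. For general Lipschitz functions, getting near an approximately stationary point requires exponentially many queries (Kornowski and Shamir 2021).

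In this paper, we propose Gradient Descent with Proximal Average and Rescaling (GD-PAR). It rests on the observation that the regularizers of interest are concave along every ray from the origin. Optimizing over one ray therefore pushes the iterate away from all concave kinks at once. To our knowledge, this gives the first polynomial complexity bound for approximate d-stationarity with overlapping capped regularizers. It needs no constraint qualification, genericity assumption or randomization.

## Problem Formulation

For $\eta>0$, write $P_h^\eta(u)=\arg\min_x \frac1{2\eta}\|x-u\|^2+h(x)$. We study (1) under the following assumptions.

**(A1)** $\ell$ is differentiable, not necessarily convex, and $\nabla\ell$ is $L_\ell$-Lipschitz.

**(A2)** $r=\sum_{k=1}^K w_kr_k$ with $r_k=\phi_k\circ\omega_k$, $w_k>0$ and $\sum_kw_k=1$, where:

- $\omega_k\ge0$ is convex, 1-Lipschitz and *positively homogeneous*, i.e., $\omega_k(\tau x)=\tau\omega_k(x)$ for $\tau\ge0$.
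- $\phi_k:[0,\infty)\to\mathbb R$ is *concave*, *nondecreasing* and $L_k$-Lipschitz. For some $\theta>0$ and $\rho\ge0$, every $\phi_k$ has a $\rho$-Lipschitz derivative on $[0,\theta)$. It may have any number of kinks in $[\theta,\infty)$.
- The proximal steps of $\omega_k$ can be computed, and so can a solution of the scalar problem

$$\min_{\tau\ge0}\ \frac1{2\eta}\|\tau y-u\|^2+\sum_kw_k\phi_k(\tau\omega_k(y)). \tag{3}$$

**(A3)** $f(x)\to\infty$ as $\|x\|\to\infty$.

The Lipschitz constant of $\omega_k$ is only a normalization. Assumption A2 is more structured than its counterpart in Zhong and Kwok (2014). Theorem 4 will show that their assumptions alone admit no polynomial bound.

Let $G^2=\sum_kw_kL_k^2>0$. A *pass* consists of one proximal step for each $k$, as in one iteration of GD-PAN.

### Example Regularizers

- **Structures.** The overlapping group lasso has $\omega_k(x)=\|x_{g_k}\|$. The graph-guided fused lasso has $\omega_k(x)=|x_{k_1}-x_{k_2}|/\sqrt2$. Both proximal steps are soft-thresholdings.
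- **Penalties.** For the $\ell_1$, capped-$\ell_1$, SCAD and MCP penalties, (3) is piecewise quadratic with $O(K)$ breakpoints. Given the values $\omega_k(y)$, sorting solves it in $O(d+K\log K)$ time. For the log-sum penalty, the derivative in $\tau$ is convex, so only $0$ and its largest root need to be compared.

## Proposed Algorithm

Fix $\eta<1/L_\ell$, the same range as for GD-PAN, and let $\mathcal L=1/\eta-L_\ell$. At a point $x$, let $c_k(x)\in[0,L_k]$ be the right derivative of $\phi_k$ at $\omega_k(x)$. Concavity of the $\phi_k$ gives the convex majorant

$$r_x(z)=r(x)+\sum_kw_kc_k(x)\big(\omega_k(z)-\omega_k(x)\big)\ \ge\ r(z).$$

With $u=x-\eta\nabla\ell(x)$, define the model and its residual by

$$\Phi_x(z)=\frac1{2\eta}\|z-u\|^2+r_x(z),\qquad \xi(x)=\sqrt{\tfrac2\eta\big(\Phi_x(x)-\min\Phi_x\big)}.$$

We approximate the minimizer of $\Phi_x$ by candidates $y_0,y_1,\dots$. The first is the proximal average $y_0=\sum_kw_kP^\eta_{c_k(x)\omega_k}(u)$. For $i\ge1$, set $\eta_i=4^{-i}\eta$ and $z^0=v^0=y_{i-1}$, and iterate

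$$\begin{aligned}
z^{j+1}&=\sum_kw_kP^{\eta_i}_{c_k(x)\omega_k}\big(v^j-4^{-i}(v^j-u)\big),\\
v^{j+1}&=z^{j+1}+\frac{2^i-1}{2^i+1}(z^{j+1}-z^j).
\end{aligned}\tag{4}$$

The candidate $y_i$ is the last $z^j$ after $3\cdot2^i$ steps. Let $\gamma_i=2^{-i}G$. All proofs are in the Appendix.

**Proposition 1** *We have $\Phi_x(y_i)-\min\Phi_x\le\eta\gamma_i^2$. Computing $y_0,\dots,y_i$ takes at most $6\cdot2^i$ passes.*

Given a tolerance $\gamma\in[0,G]$, one iteration of GD-PAR at $x=x^{(t)}$ is as follows.

1. For $i=0,1,\dots$, accept $y_i$ if $\Phi_x(x)-\Phi_x(y_i)\ge\eta\gamma_i^2$. If $y_i$ is rejected and $\gamma_i\le\gamma$, stop and return $x$.
2. Solve (3) for the first accepted candidate $y$, and set $x^{(t+1)}=\tau y$.

If $\gamma=0$ and every candidate is rejected, the sequence is taken to be constant from then on.

Call $x$ *radial* if $\tau=1$ solves (3) for $y=x$ and some $u$. Step 2 always produces a radial point. We also take $x^{(0)}$ to be radial. The origin qualifies, and any other starting point qualifies after one rescaling.

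Let $\Delta=f(x^{(0)})-\min f$, let $R>0$ bound $\|x\|$ on $\{f\le f(x^{(0)})\}$, and put

$$\kappa=2+\eta\rho+\frac{8R^2}{\theta^2}+\frac{4\eta G}{\theta}.$$

At a concave kink, the error of $r_x$ is of first order. The central fact is that it is of second order at radial points, in *every* direction, although only one direction has been searched.

**Proposition 2** *If $x$ is radial and $\|x\|\le R$, then for all $z$,*

$$0\le r_x(z)-r(z)\le\frac{\kappa-2}{2\eta}\|z-x\|^2.$$

The algorithm decreases $f$ itself, so Proposition 2 applies to all iterates.

**Proposition 3** *Let $\xi_t=\xi(x^{(t)})$. If $y_i$ is rejected, then $\xi_t<2\gamma_i$. If $y_i$ is accepted, then*

$$f(x^{(t+1)})\le f(x^{(t)})-\max\Big\{\eta\gamma_i^2,\frac\eta4\xi_t^2\Big\}-\frac{\mathcal L}2\|x^{(t+1)}-x^{(t)}\|^2. \tag{5}$$

Under A1 and A2, $f$ has directional derivatives $f'(x;e)$ everywhere. Up to scaling, the following approximate notion is that of Jin, Wang, and Chen (2026).

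**Definition 1** *A point $x$ is d-stationary if $f'(x;e)\ge0$ for all $e$. It is $\epsilon$-stationary if some $z$ with $\|z-x\|\le\epsilon/L_\ell$ satisfies $f'(z;e)\ge-\epsilon\|e\|$ for all $e$.*

**Theorem 1** *Assume A1–A3 and $\eta<1/L_\ell$.*

*(i) With $\gamma=0$, we have $\sum_t\|x^{(t+1)}-x^{(t)}\|^2\le2\Delta/\mathcal L$. Every limit point $x^*$ satisfies*

$$f(z)\ge f(x^*)-\frac\kappa{2\eta}\|z-x^*\|^2\quad\text{for all }z,$$

*and so is a d-stationary point of the original problem (1).*

*(ii) If $f$ is also a Kurdyka–Łojasiewicz (KL) function, this sequence has finite length and converges.*

*(iii) Let $0<\epsilon\le G$ and $\gamma=\epsilon/(4\sqrt\kappa)$. Then GD-PAR returns an $\epsilon$-stationary point within*

$$1+\frac{64\kappa\Delta}{\eta\epsilon^2}$$

*iterations. Each uses one gradient, at most one rescaling, and at most $48\sqrt\kappa\,G/\epsilon$ passes.*

The example regularizers and the square, logistic and smooth zero-one losses are definable in the real exponential field. They therefore give KL functions (Bolte et al. 2007).

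More is true when the $\phi_k$ are piecewise linear, as for the capped-$\ell_1$. Let $\nu>0$ be such that $w_k\phi_k$ loses at least $\nu$ in slope at each of its kinks, for all $k$. Define

$$\mu=\min\Big\{\frac\theta4,\ \frac{\eta\nu\theta^2}{8R^2}\Big\},\qquad N=\Big\lfloor\frac{\Delta}{2\mathcal L\mu^2}\Big\rfloor.$$

**Theorem 2** *Assume A1–A3, with piecewise linear $\phi_k$.*

*(i) $r$ is convex on the ball of radius $\mu$ around every iterate. The slope vector $(c_k(x^{(t)}))_k$ changes at most $N$ times.*

*(ii) If $\epsilon\le4\mu/\eta$, Theorem 1(iii) holds with $\kappa$ replaced by $2$.*

*(iii) If $\ell$ is convex and $\gamma=0$, every limit point minimizes $f$ on the ball of radius $\mu$ around it.*

*(iv) Suppose that $\ell$ is $\alpha$-strongly convex, $\gamma=0$ and $0<\delta<\mu$. Then $x^{(t)}$ is within $\delta$ of a strict local minimizer of $f$ for some*

$$t\le(N+1)\Big\lceil\frac2{\eta\alpha}\log\Big(1+\frac{2\Delta}{\alpha\delta^2}\Big)\Big\rceil.$$

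With $\eta=1/(2L_\ell)$, part (ii) gives $O(1+L_\ell\Delta/\epsilon^2)$ gradients with an absolute constant. This order is already necessary when $r=0$ (Carmon et al. 2020).

When convex problems can be solved exactly, the same idea gives finite termination. Starting from $x=x^{(0)}$, repeat the following stage.

1. Compute $y\in\arg\min(\ell+r_x)$.
2. If, for all $k$, $c_k(y)=c_k(x)$ and $\omega_k(y)$ is not a kink of $\phi_k$, return $y$.
3. Otherwise, replace $x$ by a minimizer of $f$ on $\{\tau y:\tau\ge0\}$.

**Theorem 3** *Assume A1–A3, with convex $\ell$ and piecewise linear $\phi_k$. This procedure returns an exact local minimizer of $f$ within*

$$1+\frac{2\Delta(L_\ell R^2+\nu\theta)}{(\nu\theta)^2}$$

*stages. For $\ell(x)=\frac12\|b-Sx\|^2$, $r=\lambda\sum_k\min\{\omega_k,\theta\}$ and $x^{(0)}=0$, the number of stages is at most*

$$\Big(1+\frac{2\ell(0)}{\lambda\theta}\Big)^2.$$

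The last bound does not depend on $d$, $K$, the overlap pattern or the design matrix $S$. For the capped graph-guided fused lasso, each stage consists of one convex quadratic program and one sort.

## Discussion

Linearizing a concave penalty is the basis of local linear approximation (Zou and Li 2008), multi-stage convex relaxation (Zhang 2010) and sequential convex programming (Lu 2012). These methods use $r_x$ only as an upper bound, which is why they can stop at a kink. The new ingredient here is the rescaling, which makes $r_x$ accurate from both sides. Theorem 3 can be read as a worst-case bound for multi-stage relaxation with this one step added.

It is known in related models that minimizers avoid strongly concave parts of the penalty (Nikolova 2005; Bian and Chen 2020). Proposition 2 and Theorem 2(i) give quantitative statements of this kind at every iterate, for arbitrary overlapping seminorms.

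Several other ingredients are borrowed. The inner loop is the accelerated proximal average of Yu (2013), with its parameter reduced geometrically in the manner of Allen-Zhu and Hazan (2016). Passing from a two-sided model to a nearby almost stationary point follows Drusvyatskiy, Ioffe, and Lewis (2021). The finite-length argument adapts that of Bolte, Sabach, and Teboulle (2014).

When every $\phi_k$ has a Lipschitz derivative, $f$ is weakly convex and near-stationarity is already known to be tractable (Davis and Drusvyatskiy 2019). The advance concerns penalties with kinks. For these, polynomial bounds were available for (2) and for Goldstein stationarity (Zhang et al. 2020). The next section shows that both notions accept points that our guarantee excludes.

## Hard Instances

### Capped Fused Lasso on a Triangle

Taking a small stepsize does not give GD-PAN the guarantee of Theorem 1. Consider

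$$f(x)=\tfrac12\|x-b\|^2+\tfrac13\sum_{1\le i<j\le3}\min\{|x_i-x_j|,1\},\qquad b=\big(-\tfrac14,-\tfrac1{12},\tfrac43\big).$$

**Proposition 4** *For every $\eta<1/6$, the GD-PAN map $x\mapsto\sum_kw_kP^\eta_{r_k}(x-\eta\nabla\ell(x))$ has an attracting fixed point $x_\eta$, and $x_\eta\to\bar x=(0,0,1)$ as $\eta\to0$. The point $\bar x$ satisfies (2) and is Clarke stationary. However, every point within $0.01$ of $\bar x$ has a unit direction with derivative below $-0.1$.*

### Necessity of the Structure

A *query* returns a value or a proximal step, with any stepsize, of one $r_k$ or $\omega_k$. The loss may be known in full.

**Theorem 4** *Remove from A2 any one of the homogeneity of $\omega_k$, the monotonicity of $\phi_k$, or the concavity of $\phi_k$. For every $n\ge4$, there is then a family of instances with $d\le n+1$, $K\le2n+2$, $L_\ell=1$, $\rho=0$ and $x^{(0)}=0$, on which $G,R,\Delta,1/\theta$ are bounded by an absolute constant and the following holds.*

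*Any randomized algorithm that returns a $\frac1{48\sqrt n}$-stationary point with probability at least $1/2$ on every instance needs at least $\frac12e^{n/32}-1$ queries in the worst case.*

With A2 intact, Theorem 1 needs only $O(n^{3/2})$ passes for these parameters. The instances without homogeneity are capped-$\ell_1$ penalties of convex functions, so they satisfy the assumptions of Zhong and Kwok (2014).

## Conclusion

Combining proximal averages with a scalar rescaling replaces criticality for a surrogate by d-stationarity for the original objective, at a polynomial rate. For convex losses with capped penalties, it yields local minimizers. The bounds are polynomial in numerical parameters such as $R/\theta$, and not in their bit length. We have not determined whether this dependence, or the $\epsilon^{-3}$ count of passes, is optimal.

## Appendix: Proofs

For a fixed $x$, write $a_k=\omega_k(x)$ and

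$$B_k(a)=\phi_k(a_k)+c_k(x)(a-a_k)-\phi_k(a),\qquad a\ge0.$$

Each $B_k$ is convex and nonnegative, and vanishes at $a_k$. Moreover,

$$r_x(z)-r(z)=\sum_kw_kB_k(\omega_k(z)), \tag{6}$$

$$\Phi_x(z)-\Phi_x(x)=\nabla\ell(x)^T(z-x)+\tfrac1{2\eta}\|z-x\|^2+r_x(z)-r(x). \tag{7}$$

### Proof of Proposition 1

We use two published facts.

- For convex $L_k$-Lipschitz functions $g_k$ and $s>0$, there is a convex $\hat g$ with $P^s_{\hat g}=\sum_kw_kP^s_{g_k}$ and $0\le\sum_kw_kg_k-\hat g\le sG^2/2$ (Yu 2013).
- Consider the sum of a closed convex function and an $\alpha$-strongly convex, $M$-smooth function. The accelerated proximal gradient method with stepsize $1/M$ and momentum $(\sqrt{M/\alpha}-1)/(\sqrt{M/\alpha}+1)$ multiplies the optimality gap by at most $2(1-\sqrt{\alpha/M})^j$ in $j$ steps. This is Theorem 10.42 of Beck (2017), with the initial distance bounded by strong convexity.

Let $E=\eta\gamma_i^2$. Apply the first fact to $g_k=c_k(x)\omega_k$ with $s=4^{-i}\eta$. Replacing $\sum_kw_kg_k$ by $\hat g$ in $\Phi_x$ gives a function $\hat\Phi$ with $\hat\Phi\le\Phi_x\le\hat\Phi+E/2$.

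For $i=0$, the point $y_0$ minimizes $\hat\Phi$, which proves the claim. For $i\ge1$, (4) is the accelerated method on $\hat\Phi$ with $\alpha=1/\eta$ and $M=4^i/\eta$. By induction, its initial gap is at most $4E+E/2$. Its final gap is thus at most $9e^{-3}E<E/2$, and the gap in $\Phi_x$ is at most $E$.

The number of passes is $1+3\sum_{j=1}^i2^j\le6\cdot2^i$. ∎

### Proof of Proposition 2

Let $u$ witness that $x$ is radial, and put $q(\tau)=\frac1{2\eta}\|\tau x-u\|^2+r_x(\tau x)$ for $\tau\ge0$. By homogeneity, $q$ is a quadratic polynomial with leading coefficient $\|x\|^2/(2\eta)$. Radiality and (6) give

$$q(\tau)-q(1)\ge\sum_kw_kB_k(\tau a_k)\ge0.$$

Hence $q'(1)=0$, and

$$\sum_kw_kB_k(\tau a_k)\le\frac{R^2}{2\eta}(\tau-1)^2\qquad\text{for all }\tau\ge0. \tag{8}$$

Let $\delta=\|z-x\|$, so that $|\omega_k(z)-a_k|\le\delta$. Suppose first that $\delta\le\theta/2$, and set $h=2\delta/\theta\le1$.

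If $a_k<\theta/2$, both $a_k$ and $\omega_k(z)$ lie in $[0,\theta)$. Thus $B_k(\omega_k(z))\le\rho\delta^2/2$.

If $a_k\ge\theta/2$, then $\omega_k(z)\in[(1-h)a_k,(1+h)a_k]$. Since $B_k$ is convex and nonnegative,

$$B_k(\omega_k(z))\le B_k((1-h)a_k)+B_k((1+h)a_k).$$

Summing over $k$ and using (8) at $\tau=1\pm h$, we obtain

$$r_x(z)-r(z)\le\frac{\rho\delta^2}2+\frac{R^2h^2}\eta=\frac{\eta\rho+8R^2/\theta^2}{2\eta}\,\delta^2.$$

Now suppose that $\delta>\theta/2$. All slopes of $\phi_k$ lie in $[0,L_k]$, so $B_k(\omega_k(z))\le L_k\delta$. Thus $r_x(z)-r(z)\le G\delta\le2G\delta^2/\theta$. Both bounds are at most $(\kappa-2)\delta^2/(2\eta)$. ∎

### Proof of Proposition 3

Let $x=x^{(t)}$ and $A=\Phi_x(x)-\Phi_x(y_i)$. Proposition 1 gives $A\ge\frac\eta2\xi_t^2-\eta\gamma_i^2$. On rejection, $A<\eta\gamma_i^2$, so $\xi_t<2\gamma_i$. On acceptance, $A\ge\eta\gamma_i^2$, and adding the two lower bounds gives $A\ge\frac\eta4\xi_t^2$.

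Put $Q(z)=\frac1{2\eta}\|z-u\|^2+r(z)$. Then

$$Q(x^{(t+1)})\le Q(y_i)\le\Phi_x(y_i)=Q(x)-A.$$

By A1, $f(z)-f(x)\le Q(z)-Q(x)-\frac{\mathcal L}2\|z-x\|^2$ for all $z$, and (5) follows. ∎

### Proof of Theorem 1

Let $x=x^{(t)}$. By A1,

$$\ell(z)\ge\ell(x)+\nabla\ell(x)^T(z-x)-\tfrac1{2\eta}\|z-x\|^2.$$

Together with (7) and Proposition 2, this gives

$$f(z)\ge f(x)-\frac\eta2\xi_t^2-\frac\kappa{2\eta}\|z-x\|^2\qquad\text{for all }z. \tag{9}$$

Let $z_t$ minimize $f+\frac\kappa\eta\|\cdot-x\|^2$. Then $v_t=\frac{2\kappa}\eta(x-z_t)$ is a Fréchet subgradient of $f$ at $z_t$. In particular, $v_t\in\partial f(z_t)$ and $f'(z_t;e)\ge v_t^Te$ for all $e$. Comparing $f(z_t)+\frac\kappa\eta\|z_t-x\|^2\le f(x)$ with (9) yields

$$\|z_t-x\|\le\frac{\eta\xi_t}{\sqrt\kappa},\qquad \|v_t\|\le2\sqrt\kappa\,\xi_t,\qquad 0\le f(x)-f(z_t)\le\eta\xi_t^2. \tag{10}$$

**(i)** If all candidates are rejected at some iteration, then $\xi_t=0$ from then on. With this convention, summing (5) gives the bound on the steps and shows that $\xi_t\to0$. Now pass to the limit in (9) along a convergent subsequence.

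**(ii)** Let $f^*=\lim_tf(x^{(t)})$ and $E_t=f(x^{(t)})-f^*$. If some $E_t=0$, the sequence is eventually constant by (5). So assume $E_t>0$ for all $t$.

The set $X$ of limit points is compact, and $f=f^*$ on it. Lemma 6 of Bolte, Sabach, and Teboulle (2014) provides $\varepsilon_0>0$ and a continuous concave $\varphi$ on $[0,\varepsilon_0)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'(f(z)-f^*)\operatorname{dist}(0,\partial f(z))\ge1$$

whenever $\operatorname{dist}(z,X)<\varepsilon_0$ and $0<f(z)-f^*<\varepsilon_0$.

For large $t$, (10) leaves two cases. Either $\eta\xi_t^2\ge E_t/2$, or $f(z_t)-f^*\in[E_t/2,E_t]$ and therefore $2\sqrt\kappa\,\varphi'(E_t/2)\xi_t\ge1$. In both cases $\psi'(E_t)\xi_t\ge1$, where

$$\psi(E)=4\sqrt\kappa\,\varphi(E/2)+\sqrt{8\eta E}.$$

By concavity of $\psi$, (5) and the AM–GM inequality,

$$\psi(E_t)-\psi(E_{t+1})\ge\frac{E_t-E_{t+1}}{\xi_t}\ge\sqrt{\eta\mathcal L/2}\,\|x^{(t+1)}-x^{(t)}\|.$$

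Summation proves finite length.

**(iii)** Every index $i$ that is visited has $\gamma_i>\gamma/2$. Each completed iteration thus decreases $f$ by at least $\eta\gamma^2/4=\eta\epsilon^2/(64\kappa)$. Every iteration uses at most $12G/\gamma$ passes by Proposition 1.

At termination, $\xi_t<2\gamma=\epsilon/(2\sqrt\kappa)$. Then (10) gives $\|v_t\|\le\epsilon$ and $\|z_t-x^{(t)}\|\le\eta\epsilon/(2\kappa)\le\epsilon/L_\ell$. ∎

### Proof of Theorem 2

Let $\beta\ge\theta$ be a kink of $\phi_k$. Beyond $\beta$, as seen from $a_k$, the function $w_kB_k$ grows at rate at least $\nu$. Since $c_k(x)$ is the right derivative, this reads

$$w_kB_k(a)\ge\begin{cases}\nu(a-\beta)&\text{if }a_k<\beta,\\ \nu(\beta-a)&\text{if }a_k\ge\beta,\end{cases}\qquad\text{for all }a\ge0. \tag{11}$$

**(i)** We claim that $|a_k-\beta|\ge\mu$ at every iterate $x$. This is clear if $a_k<\theta/2$. Otherwise, take $a=a_k+2\mu$ if $a_k<\beta$, and $a=a_k-2\mu\ge0$ if $a_k\ge\beta$. Then $\tau=a/a_k$ satisfies $|\tau-1|\le4\mu/\theta$. By (11) and (8),

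$$\nu\big(2\mu-|a_k-\beta|\big)\le w_kB_k(a)\le\frac{8R^2\mu^2}{\eta\theta^2}\le\nu\mu,$$

which proves the claim.

As the $\omega_k$ are 1-Lipschitz, $r$ equals the convex function $r_x$ on the ball of radius $\mu$ around $x$. A change of slopes requires some $\omega_k$ to cross a kink, and hence a step of length at least $2\mu$. By (5), such a step decreases $f$ by at least $2\mathcal L\mu^2$.

**(ii)** On this ball, (9) holds with $\kappa=2$. Define $z_t$ by minimizing over the ball. At termination $\|z_t-x^{(t)}\|\le\eta\xi_t/\sqrt2<\eta\epsilon/4\le\mu$, so $z_t$ is interior. The proof of Theorem 1(iii) then applies unchanged.

**(iii)** The distance $\mu$ from the kinks persists in the limit. So $f$ is convex on the ball of radius $\mu$ around a limit point, and the center of this ball is d-stationary.

**(iv)** Let $m$ be the ceiling in the statement. Among the first $N+1$ blocks of $m$ steps, one has no change of slopes. Throughout that block, $F=\ell+r_{x^{(t)}}$ is one fixed $\alpha$-strongly convex function. Let $x^\circ$ be its minimizer and put $E_t=f(x^{(t)})-F(x^\circ)$. Since $F\ge f$, with equality at $x^{(t)}$, we have $0\le E_t\le\Delta$.

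Take $x=x^{(t)}$, $h=\eta\alpha<1$ and $z=x+h(x^\circ-x)$. By (7), convexity of $r_x$ and strong convexity of $\ell$,

$$\Phi_x(z)-\Phi_x(x)\le h\Big[\nabla\ell(x)^T(x^\circ-x)+\frac\alpha2\|x^\circ-x\|^2+r_x(x^\circ)-r(x)\Big]\le-hE_t.$$

Thus $\frac\eta2\xi_t^2\ge hE_t$, and (5) gives $E_{t+1}\le(1-h/2)E_t$. At the end of the block, $E_t\le\alpha\delta^2/2$, so $\|x^{(t)}-x^\circ\|\le\delta<\mu$. By the proof of (i), $f=F$ near $x^\circ$. ∎

### Proof of Theorem 3

Let $F=\ell+r_x$. If the procedure stops, then $f=F$ near the minimizer $y$ of $F$, so $y$ is a local minimizer of $f$.

Otherwise, there are an index $k$ and a kink $\beta\ge\theta$ with

$$a_k<\beta\le\omega_k(y)\qquad\text{or}\qquad\omega_k(y)\le\beta\le a_k.$$

For $h\in[0,1]$, take $\tau=1+h$ in the first case and $\tau=1-h$ in the second. By (11), $w_kB_k(\tau\omega_k(y))\ge\nu\theta h$.

Since $f(y)\le F(y)\le f(x)$, we have $\|y\|\le R$. The map $\tau\mapsto r_x(\tau y)$ is affine on $[0,\infty)$. Therefore $\tau\mapsto F(\tau y)$ has derivative zero at $1$, and its derivative is $\Lambda$-Lipschitz with $\Lambda=L_\ell R^2$. By (6),

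$$f(\tau y)\le f(x)+\tfrac\Lambda2h^2-\nu\theta h.$$

Taking $h=\nu\theta/(\Lambda+\nu\theta)$ shows that each nonfinal stage decreases $f$ by at least $(\nu\theta)^2/(2(\Lambda+\nu\theta))$. This proves the first bound.

For the square loss, the vanishing derivative at $\tau=1$ gives

$$(Sy-b)^TSy=-\sum_kw_kc_k(x)\omega_k(y)\le0.$$

The second derivative is thus $\|Sy\|^2\le\|b\|^2$, and we may take $\Lambda=2\ell(0)$. Also $\nu=\lambda$ and $\Delta\le\ell(0)$. With $q=\ell(0)/(\lambda\theta)$, the number of stages is at most $1+2q(2q+1)\le(1+2q)^2$. ∎

### Proof of Proposition 4

Compare the two branches of the cap on an edge. If $|u_i-u_j|>1+\eta$, the proximal step leaves $u$ unchanged. If $|u_i-u_j|<1+\eta$, it moves each endpoint toward the other by $\min\{\eta,|u_i-u_j|/2\}$.

Let $p=\frac{3-2\eta}{4+8\eta}\in(\frac12,\frac34)$ and $x_\eta=b+\frac13(p,1-p,-1)$. For $u=x_\eta-\eta(x_\eta-b)$,

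$$u_2-u_1=2\eta p,\qquad u_3-u_1=1+\eta(\tfrac12+p),\qquad u_3-u_2=1+\eta(\tfrac12-p).$$

The three proximal displacements are $\eta(p,-p,0)$, $0$ and $\eta(0,1,-1)$. Their average is $x_\eta-u$, so $x_\eta$ is fixed. The same branches are selected nearby, and each is the proximal step of a convex function. The map is therefore locally a $(1-\eta)$-contraction. As $\eta\to0$, we have $p\to3/4$ and $x_\eta\to\bar x$.

Let $e=(-1,-1,2)$ and $e'=(-1,1,0)$, and note that $\nabla\ell(\bar x)=(\frac14,\frac1{12},-\frac13)$. The identity $\nabla\ell(\bar x)+\frac14e'+\frac13(0,-1,1)=0$ verifies (2). The four vectors $\nabla\ell(\bar x)\pm\frac13e'$ and $\nabla\ell(\bar x)+\frac13e\pm\frac13e'$ are limits of gradients of $f$. Their convex hull contains $\nabla\ell(\bar x)+\frac16e+\frac1{12}e'=0$, so $\bar x$ is Clarke stationary.

Now let $\|x-\bar x\|\le0.01$. Replacing $\nabla\ell(x)$ by $\nabla\ell(\bar x)$ changes derivatives in unit directions by at most $0.01$. After this replacement, there are three cases for the gaps $x_3-x_1$ and $x_3-x_2$.

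- If both are at least $1$, the derivative along $e$ is $-1$.
- If both are at most $1$, the derivative along $-e$ is $-1$.
- Otherwise $f$ is smooth at $x$, and the derivative along $e'$ is $\frac16$ or $-\frac12$.

Since $\min\{1/\sqrt6,\,1/(6\sqrt2)\}-0.01>0.1$, the claim follows. ∎

### Proof of Theorem 4

We hide a random direction, a standard device also used by Kornowski and Shamir (2021).

**Without homogeneity.** Draw $s$ uniformly from $\{\pm1\}^n$, and let

$$V=\{v\in[-2,2]^n:v^Ts\le n/2\},\qquad g(x)=\max_{v\in V}v^Tx.$$

For $n\ge4$, the function $g/n$ is nonnegative, convex, positively homogeneous and 1-Lipschitz. Define

$$f(x)=\tfrac12\|x\|^2+\tfrac13\min\{g(x)/n,3\}+\frac1{3n}\sum_{i=1}^n\sum_\pm\min\{|x_i\pm3|,3\}. \tag{12}$$

Here $G=1$, $\theta=3$, $R\le2$ and $\Delta\le1/2$. On $\|x\|<3$,

$$f(x)=\tfrac12\|x\|^2+\frac{g(x)-\|x\|_1}{3n}+2.$$

*Step 1: stationary points reveal $s$.* Let $\epsilon=1/(48\sqrt n)$, and suppose that $f'(z;e)\ge-\epsilon\|e\|$ for all $e$. Taking $e=-z$ gives $\|z\|\le1+\epsilon<3$.

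Let $\sigma_i=\operatorname{sign}(z_i)$, with $\sigma_i=s_i$ when $z_i=0$. Replacing $\|x\|_1$ by $\sigma^Tx$ gives a convex local majorant of $f$ that is exact at $z$. This majorant has a subgradient of norm at most $\epsilon$ at $z$. With $Y=3nz$, there is therefore $v\in\partial g(z)$ such that

$$\|Y+v-\sigma\|\le\sqrt n/16.$$

The vector $Y$ is normal to $V$ at $v$, so the projection $\Pi_V$ maps $Y+v$ to $v$. Also $\Pi_V\sigma=\sigma-ps$, where $p=(\sigma^Ts/n-\frac12)_+\le\frac12$. Both $\Pi_V$ and $I-\Pi_V$ are nonexpansive, so

$$\|v-(\sigma-ps)\|\le\sqrt n/16,\qquad\|Y-ps\|\le\sqrt n/16.$$

The entries of $\sigma-ps$ have magnitude at most $3/2$. Hence $|v_i|=2$ for at most $n/64$ indices. At all other indices, normality gives $Y_i=qs_i$ with a common $q\ge0$, and so $\sigma_i=s_i$. It follows that $p\ge\frac12-\frac1{32}$ and $\|6nz-s\|\le3\sqrt n/16$.

Every $\epsilon$-stationary $\hat x$ thus satisfies $\|6n\hat x-s\|\le5\sqrt n/16$. The projection $\hat v$ of $6n\hat x$ onto $[-2,2]^n$ then has $\hat v^Ts\ge11n/16$, so $\hat v\notin V$.

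*Step 2: queries do not reveal $s$.* Fix the random seed of an algorithm that makes at most $T$ queries, and run it with $g_0=2\|\cdot\|_1$ in place of $g$. Only queries involving $g$ can depend on $s$.

Each such query is answered from a point $y$ and the value $g_0(y)$, where $y$ is the query point or a proximal point of a multiple of $g_0$. For the capped term, one compares the two branches with a fixed tie rule. Attach to the query a vector $v\in\partial g_0(y)\subset[-2,2]^n$. For a proximal step, choose the one that certifies its optimality.

If $v\in V$, then $g(y)\ge v^Ty=g_0(y)\ge g(y)$. Thus $g(y)=g_0(y)$ and $v\in\partial g(y)$, so the answer is also correct for $g$.

Together with the $\hat v$ of its output, this reference run defines at most $T+1$ vectors that are independent of $s$. If they all lie in $V$, the true run coincides with the reference run and fails by Step 1. By Hoeffding's inequality, each vector lies outside $V$ with probability at most $e^{-n/32}$. Averaging over the seed gives $(T+1)e^{-n/32}\ge1/2$.

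**Without monotonicity.** In (12), replace each $\min\{|x_i\pm3|,3\}$ by $3-|x_i|/2$. All inner functions are now homogeneous. The regularizer remains 1-Lipschitz and $f$ is unchanged on $\|x\|<3$, so the same proof applies.

**Without concavity.** Introduce a scalar variable $\zeta$ and replace $|x_i\pm3|$ in (12) by $|x_i\pm\zeta|$. Add $\frac12(\zeta-5)^2$ to the loss and $4(|\zeta|-3)_+$ to the regularizer. After renormalizing by absolute constants, A2 holds except for the concavity of this last penalty.

If $\zeta\ne3$, moving $\zeta$ toward $3$ has derivative at most $-2+\frac23<-\epsilon$. The point $z$ of Definition 1 must therefore have $\zeta=3$. There the objective equals (12) up to a constant, and the same proof applies. ∎
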